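# Identification of a mass action network from a single titration curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse problem of equilibrium mass action kinetics when all but one of the chemical species are hidden. One component is added to a mixture, and only its own free concentration is recorded. We prove that, for every connected binding network and almost all values of its parameters, this curve determines the number of hidden components, their total concentrations, the composition of every complex, and every equilibrium constant. More precisely, any network with the same curve has at least as many components and at least as many complexes, and if both numbers agree it is the same network up to relabeling. For a network with $p$ parameters, $p+1$ generic points on the curve suffice and $p-1$ do not. As an application, the reaction rates of a generic heterodimerization network are the unique, nondegenerate minimizer of a loss on one species, and the persistent adjoint method converges to them locally at a linear rate.

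## 1 Introduction

Our subject is the recovery of a chemical system from observations of its equilibrium equations,

$$
x_i+\sum_{\alpha\in\mathcal A}\alpha_iK_\alpha x^\alpha=b_i,\qquad i=0,1,\dots,n. \tag{1}
$$

Here $x_i>0$ is the free concentration of component $i$ and $b_i$ is its total concentration. Each $\alpha\in\mathcal A$ is a *complex* containing $\alpha_i$ copies of component $i$. It has equilibrium constant $K_\alpha>0$ and concentration $K_\alpha x^\alpha$. The set $\mathcal A$ is any finite subset of $\mathbb Z\times\mathbb Z_{\ge0}^n$ that excludes $0$ and the unit vectors $e_0,\dots,e_n$. We allow $\alpha_0<0$ so that component $0$ can be the proton, with hydroxide as a complex.

Flynn [5] applied the persistent adjoint method to this problem for heterodimerization networks, where every complex is a pair of distinct components. In those experiments all free concentrations are observed, in several mixtures of known composition. With such data, (1) is linear in the unknown constants. Laboratory data are often much poorer: an electrode reports one free concentration, and the list of complexes is itself in question. It is then unclear whether a model that fits the data has anything to do with the system that produced them.

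We consider the case of one observed species and one mixture. In a *titration*, the hidden totals $b=(b_1,\dots,b_n)\in\mathbb R^n_{>0}$ are held fixed while $b_0$ is varied and $s=x_0$ is measured. The relation between the two is an increasing function $b_0=B(s)$, the *titration curve* of the network $\mathcal N=(n,\mathcal A,K,b)$. All four entries of $\mathcal N$ are unknown. Two networks are *isomorphic* if they differ by a relabeling of the hidden components $1,\dots,n$.

Call two components adjacent if some complex involves both. A network is *connected* if this graph on $\{0,\dots,n\}$ is connected. It is *generic* if the numbers $K_\alpha$ and $b_1,\dots,b_n$ are algebraically independent over $\mathbb Q$. For each $n$ and $\mathcal A$, genericity excludes a set of parameters of measure zero.

Our main result, Theorem 4.1, says that a connected generic network is the unique smallest network with its titration curve. In particular, two connected generic networks of any sizes that have the same curve are isomorphic. There is no restriction on the size of the complexes or on the shape of the graph. A component that is linked to the titrant only through a long chain of other hidden components is identified as well.

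The proof treats $B$ as an algebraic function. The residues of $B\,ds/s$ are integer combinations of the hidden totals. They force the hidden concentrations of a competing network of the same size to be monomials, with rational exponents, in the true ones. Differentiating with respect to the transcendental parameters shows that these monomials are also linear combinations of the concentrations of the true complexes, up to constants. A comparison of two valuations then shows that the matrix of exponents is a permutation.

### 1.1 Related work

Fitting equilibrium constants to titration data is a standard method of solution chemistry [2]. Österberg [11] and Sarkar and Kruck [15] showed how to compute unobserved free concentrations from pH measurements. Their method differentiates with respect to the hidden totals, so it needs a family of titrations in which those totals are known and varied. Equation (4) below is the reciprocity relation behind that method. We apply it to a single curve by using derivations of the field $\mathbb C$ in place of derivatives.

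The closest uniqueness results that we know are those of Middendorf and Aldrich [9], who analyze structural identifiability for one protein with several binding sites. There the binding curve is a rational function. The decoupled sites representation [10, 13] shows that different molecules can have the same such curve. When hidden components bind one another, the curve is in general no longer rational, and we know of no earlier uniqueness theorem for arbitrary networks of this kind. Identifiability from time courses is a different problem, studied in [3, 7].

The fixed-point iteration for heterodimerization equilibria is due to Gnacadja [6]; see also [18]. Dimerization networks with hidden species have recently been trained as computing devices [12, 17]. In that light our theorem is a chemical counterpart of Fefferman's theorem that a generic sigmoidal neural network is determined by its output [4]. We take from that work the idea of reading hidden structure from complex singularities.

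The separation of exact and logarithmic differentials in Proposition 2.1 is classical. Its use together with derivations of the constants follows ideas in Ax [1] and Rosenlicht [14]. Counting arguments that reduce identifiability to finitely many experiments appear in [16, 19].

### 1.2 Outline

Section 2 derives the sensitivity formulas for a titration curve. Section 3 shows that, in a connected generic network, the hidden concentrations satisfy no unexpected multiplicative or linear relations. The identification theorem is proved in Section 4. Section 5 treats finitely many measurements, returns to the optimization problem of [5], and gives examples showing that the hypotheses are needed.

## 2 Sensitivities of a titration curve

Put $\bar{\mathcal A}=\mathcal A\cup\{e_1,\dots,e_n\}$ and

$$
P(X)=X_0+\sum_{\alpha\in\bar{\mathcal A}}K_\alpha X^\alpha,\qquad \theta_i=X_i\frac{\partial}{\partial X_i}.
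$$

We write $a_j=K_{e_j}$. When all $a_j=1$, equation (1) reads $\theta_iP(x)=b_i$. It will be useful to allow arbitrary $a_j>0$. This amounts to rescaling the variables $X_1,\dots,X_n$, which does not change the titration curve.

For fixed $s>0$, the function $y\mapsto P(s,e^{y_1},\dots,e^{y_n})-\langle b,y\rangle$ is strictly convex and coercive. Hence the equations

$$
x_0=s,\qquad \theta_jP(x)=b_j\quad(1\le j\le n) \tag{2}
$$

have a unique positive solution $x(s)$, and $B(s)=\theta_0P(x(s))$. The matrix

$$
H=\big(\theta_i\theta_jP(x)\big)_{0\le i,j\le n}=x_0e_0e_0^T+\sum_{\alpha\in\bar{\mathcal A}}K_\alpha x^\alpha\alpha\alpha^T
$$

is positive definite. So is the block $H_*$ obtained by deleting its row and column $0$. Thus $x$ is a nondegenerate solution of (2). It is therefore real analytic in $(s,K,b)$, and as a function of $s$ it is algebraic over $\mathbb Q(K,b)(s)$.

Write $\dot f=s\,df/ds$ and $u_i=\dot x_i/x_i$, so that $u_0=1$. Differentiating the equilibrium equations gives

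$$
H\,(u_0,\dots,u_n)^T=\dot B\,e_0. \tag{3}
$$

In particular $\dot B=1/(H^{-1})_{00}>0$.

We regard all algebraic analytic functions on $(0,\infty)$ as elements of one algebraic closure $\Omega$ of $\mathbb C(s)$. The dot extends uniquely to a derivation of $\Omega$, with kernel $\mathbb C$. We use the following standard facts about derivations.

- Every derivation from a subfield of $\mathbb C$ into $\mathbb C$ extends to $\mathbb C$.
- A number is algebraic over a subfield exactly when it is killed by every derivation of $\mathbb C$ that kills the subfield.
- A derivation $\partial$ of $\mathbb C$ extends uniquely to $\Omega$ with $\partial s=0$, and this extension commutes with the dot. We always use this extension.

**Proposition 2.1.** *Let $g\in\Omega$, $f_1,\dots,f_r\in\Omega\setminus\{0\}$ and $c_1,\dots,c_r\in\mathbb C$ satisfy $\dot g=\sum_i c_i\dot f_i/f_i$. Then $g$ is constant. If the $c_i$ are linearly independent over $\mathbb Q$, then every $f_i$ is constant.*

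*Proof.* All these functions are meromorphic on one compact Riemann surface, where $dg=\sum_i c_i\,df_i/f_i$. The right side has at most simple poles, whereas a pole of $g$ gives $dg$ a pole of order at least two. So $g$ has no poles and is constant. Taking residues gives $\sum_i c_i\operatorname{ord}_z f_i=0$ at every point $z$. Under the independence hypothesis, no $f_i$ has a zero or a pole. ∎

For $\alpha\in\bar{\mathcal A}$ write $\alpha_*=(\alpha_1,\dots,\alpha_n)$.

**Proposition 2.2.** *Let $\partial$ be a derivation of $\mathbb C$, and let $v_j=\partial x_j/x_j$ for $1\le j\le n$. Then*

$$
\partial B=\sum_{\alpha\in\bar{\mathcal A}}(\partial K_\alpha)\,(x^\alpha)^{\cdot}-\sum_{j=1}^n(\partial b_j)\,u_j, \tag{4}
$$

$$
H_*v=\partial b-\sum_{\alpha\in\bar{\mathcal A}}(\partial K_\alpha)\,x^\alpha\alpha_*. \tag{5}
$$

*Moreover,*

$$
B=P(x)^{\cdot}-\sum_{j=1}^n b_ju_j. \tag{6}
$$

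*Proof.* Applying $\partial$ to the equilibrium equations gives

$$
H\binom{0}{v}+\sum_{\alpha\in\bar{\mathcal A}}(\partial K_\alpha)\,x^\alpha\alpha=\binom{\partial B}{\partial b}.
$$

The last $n$ rows are (5). Multiply on the left by $(u_0,\dots,u_n)$. The first term vanishes by (3) and the symmetry of $H$, and what remains is (4). Equation (6) is the chain rule $P(x)^\cdot=\sum_i\theta_iP(x)\,u_i$. ∎

The same computation shows that (4) holds for ordinary partial derivatives with respect to the parameters. The next result says that a variation which preserves the curve and the totals can only rescale the hidden concentrations.

**Proposition 2.3.** *Suppose $b_1,\dots,b_n$ are linearly independent over $\mathbb Q$. If a derivation $\partial$ of $\mathbb C$ satisfies $\partial b=0$ and $\partial B=0$, then each $\partial x_j/x_j$ is constant.*

*Proof.* For $f\in\Omega$, let $\Pi_f\in\mathbb C[S,T]$ be the irreducible polynomial with $\Pi_f(s,f)=0$, scaled so that its lexicographically leading coefficient is $1$. Let $k$ be the field generated by $b$ and the coefficients of $\Pi_B$.

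Since $\partial B=0$, applying $\partial$ to the coefficients of $\Pi_B$ gives a polynomial that vanishes at $(s,B)$. It is a multiple of $\Pi_B$ with a smaller leading monomial, so it is zero. Hence $\partial$ kills $k$.

Let $\tau$ be an automorphism of $\mathbb C$ that fixes $k$. It fixes $\Pi_B$, so it extends to an automorphism of $\Omega$ that fixes $s$ and $B$. The extension commutes with the dot, by uniqueness of the latter. Apply $\tau$ to (6) and subtract (6) from the result. This gives

$$
\big(\tau P(x)-P(x)\big)^\cdot=\sum_j b_j\,\dot f_j/f_j,\qquad f_j=\tau x_j/x_j .
$$

By Proposition 2.1 each $f_j$ is constant, so $\tau u_j=u_j$. Consequently $\tau$ fixes the coefficients of $\Pi_{u_j}$.

The fixed field of $\operatorname{Aut}(\mathbb C/k)$ is $k$, so $u_j$ is algebraic over $k(s)$. Therefore $\partial u_j=0$, and $(\partial x_j/x_j)^\cdot=\partial u_j=0$. ∎

## 3 Generic networks

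Throughout this section we impose the following.

**Assumption 3.1.** *The network $\mathcal N$ is connected and generic.*

Choose $a_1,\dots,a_n>0$ algebraically independent over $\mathbb Q(K,b)$ and rescale the variables by them. Then all the numbers $K_\alpha$ for $\alpha\in\bar{\mathcal A}$, together with $b_1,\dots,b_n$, are algebraically independent. We call this the *rescaled form*. The results of this section hold both in this form and in the original one with $a_j=1$.

Call a subfield $k\subset\mathbb C$ *admissible* if it contains all $K_\alpha$ and $b_1,\dots,b_n$ are algebraically independent over it. For such $k$ put

$$
L=k(x_0,\dots,x_n)\subset\Omega .
$$

By (2), $L$ contains $k(b,s)$, which has transcendence degree $n+1$ over $k$. Thus **$x_0,\dots,x_n$ are algebraically independent over $k$**. By (3), each $u_j$ lies in $L$.

We use Bertini's theorem in the following form [8, Theorem 3.3.1]: if $Y$ is an irreducible complex variety and $Y\to\mathbb C^2$ is a dominant morphism, then the preimage of a general line is irreducible.

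**Proposition 3.2.**

1. *None of the functions $x_j(s)$ is constant.*
2. *The set $C=\{X\in(\mathbb C^*)^{n+1}:\theta_jP(X)=b_j\text{ for }1\le j\le n\}$ is an irreducible curve.*
3. *For admissible $k$, the fields $L$ and $\mathbb C$ are linearly disjoint over $k(b)$. In particular $L\cap\mathbb C=k(b)$.*

*Proof.* The first two statements are invariant under rescaling, so we prove them in the rescaled form.

For statement 1, by (3) we must show that $(H^{-1})_{j0}\ne0$. The corresponding cofactor is an integer Laurent polynomial evaluated at the algebraically independent elements $(K,x)$. So it suffices to find one specialization at which it is nonzero.

Take a shortest path from $0$ to $j$, of length $d$, and choose a complex for each of its edges. Specialize $x_i=1$, $a_i=1$, $K_\alpha=\epsilon$ for the chosen complexes, and $K_\alpha=0$ for the others. Then $H=I+\epsilon A$, where $A$ is the sum of $\alpha\alpha^T$ over the chosen complexes. Only the first of these involves component $0$. After possibly changing the sign of coordinate $0$, the matrix $A$ is therefore nonnegative and $(A^d)_{j0}>0$. The Neumann series shows that $(H^{-1})_{j0}\neq0$ for small $\epsilon>0$.

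For statement 2, write $\theta_jP=a_jX_j+g_j$. Let $Y_0=(\mathbb C^*)^{n+1}$ and

$$
Y_j=\{X\in Y_{j-1}:a_jX_j+g_j(X)=b_j\}.
$$

Suppose $Y_{j-1}$ is irreducible. It contains the equilibria obtained by varying $s$ and the $j$th total with the other totals fixed. By statement 1, the map $(X_j,\theta_jP)$ has rank two somewhere on this family. Hence $(X_j,g_j):Y_{j-1}\to\mathbb C^2$ is dominant.

By Bertini's theorem, the set of pairs $(a,c)$ for which $aX_j+g_j=c$ cuts out an irreducible subset of $Y_{j-1}$ contains a nonempty Zariski open set. Let $k_j$ be the field generated by all parameters other than $a_j,b_j$. Both $Y_{j-1}$ and $g_j$ are defined over $k_j$, so this set of pairs is invariant under $\operatorname{Aut}(\mathbb C/k_j)$. All pairs that are algebraically independent over $k_j$ are conjugate, and the open set contains one of them. So the set contains $(a_j,b_j)$. Thus $Y_j$ is irreducible, of dimension one less than $Y_{j-1}$. Finally $C=Y_n$.

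For statement 3, in either form, the arc $x(s)$ is Zariski dense in $C$. So the kernel of evaluation $\mathbb C[X^{\pm1}]\to\Omega$ at $x$ is the ideal of $C$. This ideal is the radical of an ideal defined over $k(b)$. In characteristic zero it is therefore generated by elements with coefficients in $k(b)$. It follows that $k(b)[x^{\pm1}]\otimes_{k(b)}\mathbb C\to\Omega$ is injective, which is the assertion. ∎

Next we construct a way to read off exponents. Write

$$
\ell_j=\partial P/\partial X_j,\qquad \beta_j=\theta_jP=X_j\ell_j\qquad(1\le j\le n).
$$

At the point $X^\circ=(1,0,\dots,0)$ each $\ell_j$ is positive. Hence $(X_0,\beta_1,\dots,\beta_n)$ are local analytic coordinates at $X^\circ$, and $\beta_j/X_j$ is a unit there. In particular the $\beta_j$ are algebraically independent over $\mathbb C$.

Let $\operatorname{ord}_j$ be the order of vanishing along $\beta_j=0$ on the field $\mathbb C(\beta_1,\dots,\beta_n)$. Let $\nu_j$ be the order of vanishing along $X_j=0$ on $\mathbb C(X)$. The local coordinates show that $\nu_j$ restricts to $\operatorname{ord}_j$. The other factor $\ell_j$ of $\beta_j$ gives a second valuation with the same restriction.

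**Proposition 3.3.** *For each $j\ge1$ there is a valuation $\mu_j$ on $\mathbb C(X)$, with rational values, such that $\mu_j\geq0$ on Laurent polynomials, $\mu_j(X_i)=0$ for $0\le i\le n$, and $\mu_j$ restricts to $\operatorname{ord}_j$.*

*Proof.* The statement is invariant under rescaling, so we use the rescaled form. Consider the map

$$
\Psi=\big(\ell_j-a_j,\ (\beta_i)_{i\neq j}\big):(\mathbb C^*)^{n+1}\to\mathbb C^n.
$$

On the positive orthant, $(s,\beta)$ are coordinates and $\ell_j=\beta_j/x_j$. By Proposition 3.2, $\ell_j$ has nonzero derivative in $s$ at some point. So $\Psi$ has rank $n$ there and is dominant.

The map $\Psi$ is defined over the field $k'$ generated by the $K_\alpha$ with $\alpha\ne e_j$. Its image therefore contains every point with coordinates algebraically independent over $k'$. Since $a_j$ is transcendental over $k'$, the image contains $(-a_j,t)$ for a Zariski dense set of $t\in\mathbb C^{n-1}$.

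Hence the hypersurface $\ell_j=0$ in the torus has an irreducible component $Z$ on which the functions $\beta_i$, $i\ne j$, are algebraically independent. Let $\mu_j$ be the order of vanishing along $Z$, scaled so that $\mu_j(\ell_j)=1$. The first two properties hold because $Z$ lies in the torus. For the third, $\mu_j(\beta_j)=1$, and a polynomial in $\beta$ that is not divisible by $\beta_j$ does not vanish identically on $Z$. ∎

For admissible $k$ we identify $L$ with $k(X)$ by $x_i\mapsto X_i$, and so regard $\nu_j$ and $\mu_j$ as valuations on $L$. Under this identification the element $b_j\in L$ becomes the polynomial $\beta_j$.

**Corollary 3.4.** *If $f\in L\setminus\{0\}$ and $\dot f/f=\sum_{j=1}^n\lambda_ju_j$ with $\lambda\in\mathbb Q^n$, then*

$$
\lambda_j=\nu_j(f)-\mu_j(f).
$$

*In particular, $u_1,\dots,u_n$ are linearly independent over $\mathbb Q$.*

*Proof.* Let $q$ be a common denominator of the $\lambda_j$. Then $f^q/\prod_jx_j^{q\lambda_j}$ is a constant in $L$, so it lies in $k(b)$, where $\nu_j$ and $\mu_j$ agree. The formula follows because $\nu_j(x_i)-\mu_j(x_i)$ is $1$ for $i=j$ and $0$ otherwise. For the last statement take $f=1$. ∎

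We now turn to linear relations. The conservation laws (2) are $n$ affine relations among the concentrations of the species, and we show that there are no others.

**Proposition 3.5.** *The functions $1$ and $x^\alpha$, $\alpha\in\mathcal A$, are linearly independent over $\mathbb C$.*

*Proof.* The statement is invariant under rescaling, so we use the rescaled form, with $k=\mathbb Q(K)$ and $\Lambda=k(b)$. Let $\partial_\alpha$ and $D_j$ be the partial derivatives of the rational function field $\Lambda$ with respect to $K_\alpha$ and $b_j$. Extend them to $\mathbb C$ and then to $\Omega$. Define the $\Lambda$-vector space

$$
\mathcal R=\Big\{\delta\in\Lambda^{\bar{\mathcal A}}:\ \sum_\alpha\delta_\alpha x^\alpha\text{ is constant}\Big\}.
$$

For $\delta\in\mathcal R$, the constant $h=\sum_\alpha\delta_\alpha x^\alpha$ lies in $\Lambda$, by Proposition 3.2.

We first show that $\mathcal R$ is stable under each $D_j$. Given $\delta\in\mathcal R$, put $V=\sum_\alpha\delta_\alpha\partial_\alpha$. Then $Vb=0$, and $VB=\dot h=0$ by (4). By Proposition 2.3, the vector $v=(Vx_i/x_i)_{1\le i\le n}$ is constant. Equation (5), applied to $V$ and to $D_j$, gives

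$$
v=-H_*^{-1}\sum_\alpha\delta_\alpha x^\alpha\alpha_*,\qquad D_jx^\alpha=x^\alpha\,(H_*^{-1}\alpha_*)_j .
$$

Hence $\sum_\alpha\delta_\alpha D_jx^\alpha=-v_j$. It follows that $\sum_\alpha(D_j\delta_\alpha)x^\alpha=D_jh+v_j$ is constant, so $D_j\delta\in\mathcal R$.

Now let $\delta$ be a vector of the reduced row echelon basis of $\mathcal R$. Then $D_j\delta$ lies in $\mathcal R$ and vanishes in every pivot position, so it is zero. Thus the entries of $\delta$ lie in $k$.

By (5), the derivation $\partial_{e_i}+x_iD_i$ of $\Omega$ kills every $x_j$. Applying it to $h=\sum_\alpha\delta_\alpha x^\alpha$ gives

$$
\sum_\alpha(\partial_{e_i}\delta_\alpha)\,x^\alpha-(D_ih)\,x_i=\partial_{e_i}h .
$$

So the vector obtained from $\partial_{e_i}\delta$ by subtracting $D_ih$ in position $e_i$ belongs to $\mathcal R$. Apply $D_j$ to this vector. Since $\partial_{e_i}\delta$ has entries in $k$, stability of $\mathcal R$ shows that $(D_jD_ih)\,x_i$ is constant. But $x_i$ is not constant, so $D_jD_ih=0$ for all $i$ and $j$.

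Therefore $h=h_0+\sum_j\lambda_jb_j$ with $h_0,\lambda_j\in k$. Substituting $b_j=\theta_jP(x)$ and using the algebraic independence of $x$ over $k$, we obtain

$$
\delta_\alpha=K_\alpha\langle\lambda,\alpha_*\rangle\qquad(\alpha\in\bar{\mathcal A}).
$$

By linearity, every element of $\mathcal R$ has this form for some $\lambda\in\Lambda^n$. Since $\delta_{e_j}=a_j\lambda_j$, an element of $\mathcal R$ supported on $\mathcal A$ is zero. This proves independence over $\Lambda$, and linear disjointness gives independence over $\mathbb C$. ∎

## 4 Identification from one curve

We return to the original form, with $a_j=1$. Primes will refer to a second network and never denote derivatives. No assumption is made on the second network.

**Theorem 4.1.** *Let $\mathcal N=(n,\mathcal A,K,b)$ be connected and generic. Let $\mathcal N'=(n',\mathcal A',K',b')$ be any network whose titration curve agrees with that of $\mathcal N$ at infinitely many points. Then*

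$$
n'\ge n\qquad\text{and}\qquad|\mathcal A'|\ge|\mathcal A|.
$$

*If equality holds in both, then $\mathcal N'$ is isomorphic to $\mathcal N$.*

*Proof.* A nonzero algebraic function has finitely many zeros, so $B'=B$. In this proof $u=(u_1,\dots,u_n)$ and $u'=(u'_1,\dots,u'_{n'})$.

**Step 1: the number of components.** Equation (6) for the two networks and Proposition 2.1 give

$$
\sum_jb_ju_j=\sum_lb'_lu'_l .
$$

Extend $b_1,\dots,b_n$ by numbers $c_1,\dots,c_r$ to a $\mathbb Q$-basis of the span of all the totals. Write $b'=Mb+Qc$ with rational matrices $M$ and $Q$. Then

$$
\langle b,\,u-M^Tu'\rangle-\langle c,\,Q^Tu'\rangle=0.
$$

After multiplication by a common denominator, the entries of $u-M^Tu'$ and $Q^Tu'$ are logarithmic derivatives of elements of $\Omega$. Proposition 2.1 therefore gives $u=M^Tu'$ and $Q^Tu'=0$.

The $u_j$ are linearly independent over $\mathbb Q$ by Corollary 3.4, so $n'\ge n$. If $n'=n$, then $M$ is invertible, the $u'_l$ are linearly independent over $\mathbb Q$, and $Q=0$. In that case

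$$
b'=Mb,\qquad u'=Nu,\qquad N=M^{-T}. \tag{7}
$$

**Step 2: the number of complexes.** Equation (4) for the two networks and Proposition 2.1 show that every derivation $\partial$ of $\mathbb C$ satisfies

$$
\sum_{\alpha\in\mathcal A}(\partial K_\alpha)\,(x^\alpha)^\cdot=\sum_{\gamma\in\mathcal A'}(\partial K'_\gamma)\,(x'^\gamma)^\cdot. \tag{8}
$$

For $\alpha\in\mathcal A$, let $\partial_\alpha$ extend the partial derivative $\partial/\partial K_\alpha$ of $\mathbb Q(K)$. Then (8) gives

$$
(x^\alpha)^\cdot=\sum_{\gamma\in\mathcal A'}(\partial_\alpha K'_\gamma)\,(x'^\gamma)^\cdot. \tag{9}
$$

The left sides are linearly independent over $\mathbb C$ by Proposition 3.5. Hence $|\mathcal A'|\ge|\mathcal A|$.

For the rest of the proof, assume that $n'=n$ and $|\mathcal A'|=|\mathcal A|$.

**Step 3: the second network is generic.** The matrix $(\partial_\alpha K'_\gamma)$ in (9) is now invertible, and the functions $(x'^\gamma)^\cdot$ are linearly independent. By (8), a derivation kills $K$ if and only if it kills $K'$. So the field

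$$
k=\mathbb Q(K,K')\subset\mathbb R
$$

is algebraic over both $\mathbb Q(K)$ and $\mathbb Q(K')$. In particular $k$ is admissible for $\mathcal N$.

Counting transcendence degrees and using (7), we see that $\mathcal N'$ is generic. It is also connected. Otherwise some $x'_l$ would be independent of $s$, contradicting the linear independence of the $u'_l$. The two networks now satisfy the same hypotheses, so any conclusion about $N$ applies also to $N^{-1}$.

**Step 4: its concentrations lie in $L$.** Each $\partial_\alpha$ maps $\mathbb Q(K)$ into itself, and hence maps the algebraic extension $k$ into itself. Inverting (9), we find that each $(x'^\gamma)^\cdot$ is a $k$-linear combination of the $(x^\alpha)^\cdot$. The conservation law $x'_l=b'_l-\sum_\gamma\gamma_lK'_\gamma x'^\gamma$ then gives

$$
x'_l=\delta_l(x)+h_l,\qquad \delta_l\in\operatorname{span}_k\{X^\alpha:\alpha\in\mathcal A\},\quad h_l\in\mathbb C. \tag{10}
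$$

The derivative of $\delta_l(x)$ lies in $L$, and so does the nonzero element $u'_l=(Nu)_l$. Hence $x'_l=\dot x'_l/u'_l\in L$. By Proposition 3.2, $h_l\in k(b)$.

Write $x'_l=\phi_l(x)$ with $\phi_l\in k(X)$, and put $\ell'_l=\partial P'/\partial X_l$. Since $x$ is algebraically independent over $k$, the conservation laws of $\mathcal N'$ become identities of rational functions:

$$
\phi_l\cdot\ell'_l(X_0,\phi_1,\dots,\phi_n)=(M\beta)_l. \tag{11}
$$

**Step 5: the dilute limit.** Let $\sigma_{lj}=\operatorname{ord}_j(M\beta)_l$. This is $1$ if the linear form $(M\beta)_l$ is a multiple of $\beta_j$, and $0$ otherwise. We claim that

$$
\nu_j(\phi_l)=\sigma_{lj}. \tag{12}
$$

Let $x(s;\tilde b)$ and $x'(s;\tilde b)$ be the equilibria of the two networks when their hidden totals are replaced by $\tilde b$. Write $\phi_l=p_l/q_l$ with $p_l,q_l\in k[X]$, and choose $s_0>0$ at which no $q_l(x(s_0))$ vanishes.

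For $(s,\tilde b)$ near $(s_0,b)$, the numbers $\phi_l(x(s;\tilde b))$ are real and positive. By (11), they solve the equations of $\mathcal N'$ with totals $M\tilde b$. Uniqueness of the positive solution gives

$$
p_l(x(s;\tilde b))=q_l(x(s;\tilde b))\;x'_l(s;M\tilde b). \tag{13}
$$

Both sides are analytic on the convex open set $\{s>0,\ \tilde b>0,\ M\tilde b>0\}$, so (13) holds throughout that set. This set has points arbitrarily close to $(s,\tilde b)=(1,0)$.

The local coordinates at $X^\circ$ from Section 3 exist for both networks. They show that $x_j(s;\tilde b)$ and $x'_l(s;M\tilde b)$ extend analytically to a neighborhood of $(1,0)$, where they equal $\tilde b_j$ and $(M\tilde b)_l$, respectively, times positive analytic functions. So (13) holds as an identity of germs. It says that near $X^\circ$ the function $\phi_l$ is $(M\beta)_l$ times a unit, which proves (12).

**Step 6: $N$ is a permutation matrix.** Fix $j$. We have $\nu_j(\phi_l)\ge0$ by (12), and $\nu_j(\delta_l)\ge0$ because $\delta_l$ is polynomial in $X_j$. Thus $\nu_j(h_l)\geq0$ by (10).

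Since $h_l\in k(b)$, it follows that $\mu_j(h_l)=\nu_j(h_l)\ge0$. Using (10) again, $\mu_j(\phi_l)\ge0$ for every $l$.

The function $\ell'_l$ is a polynomial in $X_0^{\pm1},X_1,\dots,X_n$. So the second factor in (11) also has nonnegative valuation under $\mu_j$. As $\mu_j((M\beta)_l)=\sigma_{lj}$, we conclude that

$$
0\le\mu_j(\phi_l)\le\sigma_{lj}.
$$

By (7), (12) and Corollary 3.4,

$$
N_{lj}=\nu_j(\phi_l)-\mu_j(\phi_l)\in[0,\sigma_{lj}].
$$

Each row of $\sigma$ has at most one nonzero entry. Hence the invertible matrix $N$ has exactly one nonzero entry in each row and column, and these entries lie in $(0,1]$. By Step 3 the same is true of $N^{-1}$. So $N$ is a permutation matrix.

**Step 7: the constants agree.** Relabel the components of $\mathcal N'$ so that $N=M=I$. Then $b'=b$ and $x'_j=\kappa_jx_j$ for constants $\kappa_j>0$. By (10) and the conservation law for component $j$,

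$$
\delta_j(x)+h_j=\kappa_jb_j-\kappa_j\sum_{\alpha\in\mathcal A}\alpha_jK_\alpha x^\alpha .
$$

Proposition 3.5 allows us to compare coefficients. By connectivity some complex has $\alpha_j\ne0$, so $\kappa_j\in k$.

Consider the Laurent polynomial

$$
W(X)=P(X)-P'(X_0,\kappa_1X_1,\dots,\kappa_nX_n),
$$

whose coefficients lie in $k$. Since $B'=B$ and $b'=b$, we have $\theta_iW(x)=0$ for $0\le i\le n$. Algebraic independence gives $\theta_iW=0$ for all $i$. As $W$ has no constant term, $W=0$. The coefficient of $X_j$ shows that $\kappa_j=1$. Therefore $P'=P$, that is, $\mathcal A'=\mathcal A$ and $K'=K$. ∎

Applying the theorem in both directions removes the condition on the sizes.

**Corollary 4.2.** *Two connected generic networks with the same titration curve are isomorphic.*

## 5 Applications

### 5.1 Finitely many measurements

Let $\mathcal N$ be connected and generic, with $p=n+|\mathcal A|$ parameters. Choose titrant totals $t_1,\dots,t_m$ in the range of $B$ that are algebraically independent over $\mathbb Q(K,b)$. Almost every choice has this property. The measurements are $s_r=B^{-1}(t_r)$.

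**Corollary 5.1.**

1. *If $m\ge p+1$, then up to isomorphism $\mathcal N$ is the only network with at most $p$ parameters that fits the measurements.*
2. *The Jacobian of $(B(s_1),\dots,B(s_m))$ with respect to $(K,b)$ has rank $\min(m,p)$. In particular, if $m<p$, a continuum of networks with the same complexes fits the measurements.*

*Proof.* We use two properties of a nonzero analytic function that is algebraic over $F(s)$, where $F\subset\mathbb C$ is a field. Its zeros are algebraic over $F$, and its value at a point $s_r$ is algebraic over $F(s_r)$. Both follow from its irreducible polynomial over $F$.

For statement 1, suppose that $\mathcal N'$ has at most $p$ parameters and fits the measurements, but $B'\ne B$. Put $F=\mathbb Q(K,b,K',b')$. Each $s_r$ is a zero of $B-B'$, so $s_r$ and $t_r=B(s_r)$ are algebraic over $F$. The transcendence degree of $F$ over $\mathbb Q(K,b)$ is at most $p$. Hence $m\le p$, a contradiction. So $B'=B$, and Theorem 4.1 applies, with equality in both counts.

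For statement 2, by (4) the partial derivatives of $B$ are the $p$ functions $(x^\alpha)^\cdot$ and $-u_j$. These are linearly independent over $\mathbb C$. Indeed, Proposition 2.1 splits a linear relation into one among the $(x^\alpha)^\cdot$ and one among the $u_j$. The first is trivial by Proposition 3.5. For the second, expand its coefficients in a $\mathbb Q$-basis of their span, and apply Proposition 2.1 and Corollary 3.4.

Suppose the first $r-1$ rows of the Jacobian have rank $r-1<p$. Some nonzero combination of the $p$ functions vanishes at $s_1,\dots,s_{r-1}$ and has coefficients algebraic over $\mathbb Q(K,b,t_1,\dots,t_{r-1})$. It cannot vanish at $s_r$, because $t_r$ would then be algebraic over that field. So row $r$ increases the rank. The last assertion follows from the implicit function theorem. ∎

If the hidden totals are known and the complexes are fixed, the proof of statement 1 needs only $m\ge|\mathcal A|+1$. Similarly, the proof of statement 2 shows that the Jacobian with respect to $K$ alone has full column rank once $m\geq|\mathcal A|$.

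### 5.2 Heterodimerization networks

We return to the setting of [5], but observe only one species. Let $G$ be the edge set of a connected graph on $\{0,\dots,n\}$. The complexes are $e_i+e_j$ for $\{i,j\}\in G$, with constants $e^{w_{ij}}$, and the hidden totals $b$ are known. The equilibrium log-concentrations $\xi^r(w)$ at titrant total $b_0=t_r$ form the fixed point of

$$
f_i(\xi,w)=\log b_i-\log\Big(1+\sum_{j:\{i,j\}\in G}e^{w_{ij}+\xi_j}\Big).
$$

Let the measurements come from a generic network with rates $w^*$, as in Section 5.1, and define

$$
E(w)=\frac1m\sum_{r=1}^m\big(\xi^r_0(w)-\log s_r\big)^2 .
$$

Write $f$ also for the $m$ systems run in parallel, and $e(\xi)$ for the loss above as a function of their joint state. The persistent adjoint method of [5] uses the variable $z=(\xi,y)$ and the maps

$$
T(z,w)=\big(f(\xi,w),\ f_\xi(\xi,w)^Ty+\nabla e(\xi)\big),\qquad g(z,w)=f_w(\xi,w)^Ty .
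$$

At the fixed point $z^*(w)$ of $T(\cdot,w)$ we have $g=\nabla E(w)$. Iteration $l$ applies $T(\cdot,w_{l-1})$ to $z_{l-1}$ a finite number $i_l\ge1$ of times to obtain $z_l$. It then sets $w_l=w_{l-1}-\epsilon g(z_l,w_{l-1})$.

**Corollary 5.2.** *If $m\geq|G|+1$, then $w^*$ is the unique global minimizer of $E$, and $\nabla^2E(w^*)$ is positive definite. For sufficiently small $\epsilon>0$ and any choice of the $i_l$, the iterates converge linearly to $w^*$ from all initial points sufficiently close to $(z^*(w^*),w^*)$.*

*Proof.* We have $E(w^*)=0$. If $E(w)=0$, then by Section 5.1 the networks for $w$ and $w^*$ are isomorphic. The isomorphism preserves the totals, which are distinct, so it is the identity.

At $w^*$, the gradient of $\xi_0^r$ is $-\nabla_wB(s_r)/\dot B(s_r)$. These vectors span the parameter space, by Section 5.1. Since the residuals vanish at $w^*$, the Hessian is positive definite.

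The absolute row sums of $f_\xi$ are less than one. The derivative of $T$ in $z$ is block triangular, with diagonal blocks $f_\xi$ and $f_\xi^T$. So near the solution, $T(\cdot,w)$ is a contraction with some coefficient $\rho<1$ in a suitable fixed norm.

Put $\omega_l=\|w_l-w^*\|_2$ and $\zeta_l=\|z_l-z^*(w_l)\|$. Near the solution, $E$ is strongly convex and $g$ and $z^*$ are Lipschitz. Hence there are constants $\lambda,\Gamma>0$, independent of $i_l$ and of small $\epsilon$, such that

$$
\omega_l\le(1-\epsilon\lambda)\,\omega_{l-1}+\epsilon\Gamma\zeta_{l-1},\qquad
\zeta_l\le\rho\,\zeta_{l-1}+\epsilon\Gamma(\omega_{l-1}+\zeta_{l-1}).
$$

Let $\eta=\lambda/(2\Gamma)$. At each iteration, $\max\{\omega_l,\zeta_l/\eta\}$ is multiplied by at most

$$
\max\{1-\epsilon\lambda/2,\ \rho+\epsilon\Gamma(1+1/\eta)\},
$$

which is less than one for small $\epsilon$. The iterates therefore stay near the solution and converge linearly. ∎

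### 5.3 Examples of non-uniqueness

Connectivity is necessary, since components that are not linked to the titrant have no effect on the curve. The following examples show that the other conditions of Theorem 4.1 are needed too.

**Extra components.** Let $P=X_0+X_1(1+K_1X_0+K_2X_0^2)$ with $K_1^2>4K_2$. Factor $1+K_1s+K_2s^2=(1+\kappa_1s)(1+\kappa_2s)$. Then

$$
B(s)=s+\frac{b_1\kappa_1s}{1+\kappa_1s}+\frac{b_1\kappa_2s}{1+\kappa_2s}.
$$

This is also the curve of two independent one-site binders with equal totals, which is the decoupled sites representation [10]. Here $|\mathcal A'|=|\mathcal A|$ and $n'>n$.

**Extra complexes.** For any network with $n\ge1$, put

$$
\tilde P=P+\epsilon\big((\theta_1P-b_1)^2-b_1^2\big).
$$

The first derivatives of $\tilde P$ and $P$ agree along $x(s)$. For small $\epsilon>0$, all coefficients of $\tilde P$ are positive. After rescaling $X_1$, it defines a network with the same curve, with $n'=n$ and $|\mathcal A'|>|\mathcal A|$.

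**Special parameters.** Let $P=X_0+Y+KY^2$ with $Y=X_1(1+\kappa X_0)$. This describes a receptor whose dimerization is independent of ligand binding. The conservation law is $Y+2KY^2=b_1$, and

$$
B(s)=s+\frac{b_1\kappa s}{1+\kappa s}
$$

for every $K$. The network is connected but not generic, and its dimerization constant cannot be recovered.

## 6 Conclusion

We have shown that the equilibrium response of one species to its own total concentration determines a generic binding network, including its size and stoichiometry. The number of exact measurements needed is within one of the number of parameters. For heterodimerization networks, this makes the inverse problem of [5] uniquely solvable from a single observed species.

These results concern exact data. Corollary 5.1 gives local Lipschitz stability for a fixed set of complexes, but we have no bound on the constant. We expect it to be large when some components are far from the titrant. Corollary 5.2 is local, and we do not know whether $E$ has other local minima. It also remains open whether Theorem 4.1 holds when the measured species differs from the titrated one, since the differential $B\,ds/s$ is then not observed.
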